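# Post-Contextual-Bandit Inference without Entropy or Exploration Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wald intervals for a policy value can fail when the data come from a contextual bandit. The CADR estimator of Bibaut et al. (2021) restores them by dividing each doubly robust score by an estimate of its conditional standard deviation. Its guarantee needs an entropy bound on the logging policies, a convergent outcome regression, and propensities above $t^{-\alpha}$ for some $\alpha<1/3$. We construct a randomized estimator that is asymptotically normal uniformly over all logging algorithms, with none of these conditions. Under a Lindeberg condition with a logarithmic margin, which covers every $\alpha<1/2$ and many designs with no propensity floor, its interval is asymptotically no wider than that of CADR with the true variances. It can be polynomially narrower. At $\alpha=1/2$, no uniformly normal procedure can guarantee this oracle width, even up to a constant factor. The main idea is to estimate each round's variance from later rounds, thinned by rejection sampling so that the martingale structure survives.

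## 1 Introduction

A contextual bandit changes its assignment rule as outcomes arrive. This benefits the participants, but it makes the precision of each observation depend on the earlier ones. Averages of unbiased scores then need not be asymptotically normal, and the usual confidence intervals for treatment effects and policy values can miscover.

Dividing each score by its conditional standard deviation repairs the problem, provided that this quantity can be estimated. Bibaut et al. (2021) estimate it from past observations. The logging policy was trained on those same observations, so they must limit its ability to overfit, and hence restrict both its complexity and its exploration rate.

We use future observations instead. These cannot have been overfitted, but they are collected by policies that react to the score being weighted. We remove this dependence by thinning a small fraction of the rounds into an independent sample from a fixed distribution. We call the result the Look-Ahead Doubly Robust (LADR) estimator.

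### 1.1 Problem Statement and Notation

**The data.** We observe $O(t)=(X(t),A(t),Y(t))$ for $t=1,\dots,T$. Given the past, $X(t)\sim Q_{0,X}$, then $A(t)\sim g_t(\cdot\mid X(t))$, and then $Y(t)\sim Q_{0,Y}(\cdot\mid A(t),X(t))$. Write $P_t$ for this conditional law of $O(t)$. Policies are densities with respect to a measure $\mu$ on the actions. The policy $g_t$ and the regression estimate $\widehat Q_{t-1}$ are arbitrary measurable functions of $O(1),\dots,O(t-1)$. As for CADR, the analyst can evaluate $g_t$ at any point.

**The target parameter.** Let $\bar Q_0(a,x)$ be the mean outcome. For a known, possibly signed, function $g^*$, the target is
$$\Psi_0=\int \bar Q_0(a,x)\,g^*(a\mid x)\,d\mu(a)\,Q_{0,X}(dx).$$

**Assumption 1 (Boundedness).** There are constants $M,G$ and a known fixed policy $g^{\rm ref}$ such that $|Y|\le M$, $|\widehat Q_t|\le M$ and $|g^*|\le Gg^{\rm ref}$.

For a policy value one can take $g^{\rm ref}=g^*$, and for a contrast the average of the two policies. Assumption 1 is in force throughout. An *instance* consists of $Q_0$, a logging algorithm and a regression procedure. Limits are taken along arbitrary sequences of instances indexed by $T$, with $M,G$ fixed. "With high probability" (w.h.p.) means with probability tending to one. The letter $C$ denotes constants depending only on $M,G$.

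**Importance ratios and scores.** Let $P$ be the law of one observation under $g^{\rm ref}$, and write $P[f]=\int f\,dP$. Define
$$r_t=g^{\rm ref}/g_t\in[0,\infty],\qquad \chi_t^2=P[r_t]\in[1,\infty],$$
with $0/0=0\cdot\infty=0$. Let $q_t(x)=\int\widehat Q_{t-1}(a,x)g^*(a\mid x)d\mu(a)$. The doubly robust score trimmed at level $b$ is
$$D_t^b(x,a,y)=\frac{g^*}{g_t}(a\mid x)\,\mathbf 1\{r_t(a,x)\le b\}\,\big(y-\widehat Q_{t-1}(a,x)\big)+q_t(x).$$
If $\chi_t<\infty$, the untrimmed score $D_t=D_t^\infty$ has mean $\Psi_0$ and variance $\sigma_t^2\le C\chi_t^2$ under $P_t$.

**The oracle.** CADR approximates the following infeasible estimate and standard error:
$$\widehat\Psi^{\rm or}=\frac{\sum_{t\le T}\sigma_t^{-1}D_t(O(t))}{\sum_{t\le T}\sigma_t^{-1}},\qquad s^{\rm or}=\frac{\sqrt T}{\sum_{t\le T}\sigma_t^{-1}}.$$

### 1.2 Related Literature and Challenges

**Stabilized estimators.** Stabilization is due to Luedtke and van der Laan (2016), and Hadad et al. (2021) developed it for bandits without contexts. The closest work to ours is Bibaut et al. (2021). They assume bracketing entropy of order $\epsilon^{-p}$, regression convergence at rate $t^{-\beta}$, and a floor $t^{-\alpha}$ with $\alpha\le\min\{1/(3+p),1/(1+2p),\beta\}$.

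Zhan et al. (2021) allow $\alpha<1/2$ when inverse propensities concentrate around their expectations. Guo and Xu (2026) and Shen et al. (2026) also assume forms of design stability. Leiner et al. (2025) allow unstable policies with a constant floor, using learned conditional moments and set-aside data. The variance estimator of Leiner et al. (2026) needs an entropy bound and importance ratios of order at most $T^{1/8}$. Whitehouse et al. (2026) reach floors with any $\alpha<1$ for a different target, the gain of the best policy in a class over a baseline.

**Other routes to coverage.** The confidence sequences of Waudby-Smith et al. (2024) are valid under arbitrary logging, but are generally conservative at a fixed horizon. For independent data, the effects of weak overlap and trimming are studied by Khan and Tamer (2010) and Ma and Wang (2020).

**Why past data can mislead.** Consider the following *null model*, which we use again in Section 4. Contexts are uniform on $[0,1]$, actions are binary, $g^*=g^{\rm ref}$ always plays action 1, outcomes are fair signs, and $\widehat Q_t=0$. Let $g_t(1\mid x)$ equal $1/2$ at previously seen contexts and $1/4$ elsewhere. Then $\sigma_t^2=4$, while the importance-sampling estimate from past rounds converges to 2. So the entropy condition cannot simply be dropped from CADR, even under constant exploration.

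**Borrowed tools.** Rejection sampling from bandit logs is used to replay policies by Li et al. (2011) and Dudík et al. (2012). Adding independent increments to complete a martingale's variance is a classical proof device (Bolthausen, 1982). Our pilot estimate uses the dyadic union bound behind iterated-logarithm inequalities (Howard et al., 2021).

### 1.3 Contributions

We prove that LADR is asymptotically normal under boundedness alone (Theorem 1). Its standard error is always within a factor $3\log\log T$ of an inverse-variance benchmark (Theorem 2). Under a Lindeberg-type condition it is also asymptotically at most $s^{\rm or}$ (Theorem 3), so nothing is lost in the settings covered by CADR. Finally, we show that the resulting exploration exponents are sharp (Theorem 4).

## 2 Construction of the Trimmed Stabilized Estimator

We first describe the estimator for given variance estimates. Set
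$$L=\log T,\qquad \omega=\log L,\qquad \eta=\omega^{-3}L^{-2},\qquad \kappa=\omega^{-2}L^{-3},$$
$$u_0=\lceil\eta\sqrt T/\omega\rceil,\qquad m=\lceil 24LT/u_0\rceil,\qquad n=T-m.$$
Thus $m=O(\omega^4L^3\sqrt T)$. We take $T$ large throughout.

**Trimming levels.** The last $m$ contexts are independent of the first $n$ rounds. For a function $f(a,x)$, let
$$\widehat P[f]=\frac1m\sum_{s>n}\int f(a,X(s))\,g^{\rm ref}(a\mid X(s))\,d\mu(a).$$
For $t\le n$, define a trimming level and a weight cap:
$$u_t=\min\big\{u\in\{u_0,\dots,T\}:\widehat P(r_t>u)\le u/T\big\},\qquad c_t=\eta\sqrt T/u_t\le\omega.$$

**A pilot estimate.** Let
$$\widehat\chi_t^2=1+u_t^2/T+\widehat P[r_t\mathbf 1\{r_t\le u_t\}],\qquad J=\omega+\sum_{t\le n}\widehat\chi_t^{-2}.$$
Let $\widehat h$ be the smallest power of two that is at least $J$. Put $b_t(h)=\min\{u_t,\widehat\chi_t^2\sqrt{h/\omega}\}$ and
$$\check\Psi=J^{-1}\sum_{t\le n}\widehat\chi_t^{-2}D_t^{b_t(\widehat h)}(O(t)).$$

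**The form of the estimator.** Section 3 supplies a set $\mathcal I\subset\{1,\dots,n\}$ of scored rounds and variance estimates $\widehat v_t\ge0$. Given these, set
$$W_t=\max\{\widehat v_t,c_t^{-2}\}^{-1/2},\qquad \widehat S=\frac1T\sum_{t\in\mathcal I}W_t^2\widehat v_t\le1.$$
With an independent $\zeta\sim\mathcal N(0,1)$, the standard error and the estimate are
$$\widehat s=\Big(\frac1{\sqrt T}\sum_{t\in\mathcal I}W_t+\frac{\sqrt J}{\omega}\Big)^{-1},\tag{1}$$
$$\widehat\Psi=\widehat s\,\Big(\frac1{\sqrt T}\sum_{t\in\mathcal I}W_tD_t^{u_t}(O(t))+\frac{\sqrt J}{\omega}\check\Psi+\sqrt{1-\widehat S}\;\zeta\Big).\tag{2}$$
The first term in (2) is a trimmed version of CADR. The second adds precision while contributing negligibly to the studentized error. The third replaces the variance that is missing when the caps bind.

## 3 Construction of the Look-Ahead Variance Estimator and LADR

**Representation under the reference policy.** Define
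$$e_t=\frac{g^*}{g^{\rm ref}}\mathbf 1\{r_t\le u_t\}(y-\widehat Q_{t-1}),\qquad f_t=e_t+q_t,\qquad F_t=r_te_t^2+2e_tq_t+q_t^2.$$
We have $D_t^{u_t}=r_te_t+q_t$, and $q_t$ depends only on the context. A change of measure therefore gives the mean and variance of $D_t^{u_t}$ under $P_t$:
$$\psi_t=P[f_t],\qquad v_t=P[F_t]-P[f_t]^2.\tag{3}$$

**Sampling from the reference policy.** Independently of the data, draw i.i.d. Bernoulli$(1/\omega)$ variables $B_1,\dots,B_n$, and let $\mathcal I=\{t\le n:B_t=0\}$. When $B_t=1$, *accept* $O(t)$ with probability $(r_t/u_t)\mathbf 1\{r_t\le u_t\}$, evaluated at $O(t)$. List the accepted observations in order as $Z_1,Z_2,\dots$, and let $k_t$ be their number after round $t$.

**Looking ahead.** Let $N_t=\lceil\kappa T/u_t\rceil$, and let $\mathbb P_{t,j}$ denote the average over $Z_{k_{t-1}+1},\dots,Z_{k_{t-1}+j}$. Set $\widehat v_t(0)=0$ and
$$\widehat v_t(j)=\frac j{N_t}\Big(\mathbb P_{t,j}[F_t]-\mathbb P_{t,j}[f_t]^2\Big)_+,\qquad \widehat v_t=\widehat v_t\big(\min\{N_t,\,k_n-k_{t-1}\}\big).\tag{4}$$
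If fewer than $N_t$ accepted observations remain, the factor $j/N_t$ deliberately underestimates the variance. Such rounds then lose no weight, and we show that their total variance is negligible.

LADR is given by (1), (2) and (4). Its interval is $\widehat\Psi\pm z\widehat s$, where $z$ is the usual normal quantile. It needs no knowledge of $M$, $G$ or an exploration rate.

**LADR asymptotics.** Proofs are in the supplement.

**Theorem 1 (Uniform asymptotic normality).** Under Assumption 1,
$$\sup_{\rm instances}\ \sup_{z\in\mathbb R}\ \Big|\Pr\big((\widehat\Psi-\Psi_0)/\widehat s\le z\big)-\Phi(z)\Big|\longrightarrow0.$$

Normality alone could be obtained by adding overwhelming noise, so Theorem 1 should be read together with the next two results.

**Theorem 2 (Width under arbitrary logging).** Under Assumption 1, w.h.p.,
$$\widehat s\le3\log\log T\,\Big(\sum_{t\le n}\chi_t^{-2}\Big)^{-1/2}.$$

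Suppose that $g^*=g^{\rm ref}$, that $\chi_t<\infty$, and that the conditional outcome variance is bounded below. Then $\sigma_t\asymp\chi_t$. The benchmark in Theorem 2 is then of order $(\sum_{t\le n}\sigma_t^{-2})^{-1/2}$, the standard error of the best weighted average of these scores in a nonadaptive design.

For the comparison with the oracle, let $\lambda=L^{-4}$, and call round $t$ *regular* if
$$P\big[r_t\mathbf 1\{r_t>\lambda\sigma_t\sqrt T\}\big]\le\lambda^2\sigma_t^2.\tag{5}$$
When $\chi_t<\infty$, the left side equals $P_t[r_t^2\mathbf 1\{r_t>\lambda\sigma_t\sqrt T\}]$. So (5) is Lindeberg's condition for the importance ratios, with a logarithmic margin.

**Assumption 2 (Nondegeneracy and tails).** For a constant $\underline\sigma>0$, almost surely $\chi_t<\infty$ and $\sigma_t\ge\underline\sigma$ for all $t$. The irregular rounds number $o_P(T)$ and carry an $o_P(1)$ share of $\sum_{t\le T}\sigma_t^{-1}$.

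**Theorem 3 (No wider than the oracle).** Under Assumptions 1 and 2,
$$\widehat s\le(1+o_P(1))\,s^{\rm or},\qquad \widehat S\xrightarrow{P}1,\qquad \frac{\widehat\Psi-\Psi_0}{\widehat s}-\frac{\widehat\Psi^{\rm or}-\Psi_0}{s^{\rm or}}\xrightarrow{P}0.$$

In particular, the auxiliary randomization then has no first-order effect on the studentized error.

**Corollary 1 (Polynomial exploration).** Suppose that Assumption 1 holds and $g_t\ge c\,t^{-\alpha}g^{\rm ref}$ for constants $c>0$ and $\alpha\ge0$.

(a) If $\alpha<1$, then $\widehat s=O_P(T^{-(1-\alpha)/2})$. If $\alpha=1$, then $\widehat s=O_P(\log\log T/\sqrt{\log T})$.

(b) If $\sigma_t^2\ge c\,t^\gamma$ with $\gamma\ge0$ and $2\alpha<1+\gamma$, then the conclusions of Theorem 3 hold.

**Remark 1.** The nondegeneracy assumption of Bibaut et al. bounds $\sigma_t$ below, because $\bar Q_0$ minimizes the variance of the score. Part (b) with $\gamma=0$ thus covers their setting and extends it to all loggers with $\alpha<1/2$. It covers every $\alpha<1$ when $\sigma_t^2\asymp t^\alpha$. This is the case for an $\epsilon$-greedy rule that disagrees with the target policy on a fixed share of contexts with noisy outcomes.

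**Remark 2.** Theorem 3 needs no floor. By Markov's inequality, (5) holds whenever $P[r_t^2]\le\lambda^3\sigma_t^3\sqrt T$. An example is linear softmax logging with bounded coefficients and Gaussian contexts.

**Remark 3.** The gain over the oracle can be polynomial. In the null model, fix $\alpha\in(0,1)$. Let $g_t(1\mid x)=1/2$ for $t\le T^{1-\alpha/2}$, and $t^{-\alpha}/2$ afterwards. Then $s^{\rm or}\asymp T^{-1/2+\alpha/2}$, whereas Theorem 2 gives $\widehat s=O_P(T^{-1/2+\alpha/4}\log\log T)$.

## 4 Sharpness of the Exploration Rates

Keep the contexts, actions, target and regression of the null model, and allow any law for the $\pm1$ outcomes. Fix a logger. Call a possibly randomized procedure $(\widetilde\Psi,\widetilde s)$, with $\widetilde s>0$, *uniformly normal* if $(\widetilde\Psi-\Psi_0)/\widetilde s$ converges to $\mathcal N(0,1)$ along every sequence of outcome laws. For $\delta\in(0,1/2]$, consider
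$$g_t(1\mid x)=\begin{cases}\delta t^{-1/2},&x\le\delta t^{-1/2},\\ 1/2,&\text{otherwise.}\end{cases}\tag{6}$$

**Theorem 4 (Lower bounds).**

(a) For every $K<\infty$ there is a $\delta$ such that, for logger (6), no uniformly normal procedure has $\widetilde s\le Ks^{\rm or}$ w.h.p. in the null model.

(b) For logger (6) with any $\delta$, the statistic $(\widehat\Psi^{\rm or}-\Psi_0)/s^{\rm or}$ does not converge to $\mathcal N(0,1)$ in the null model.

(c) For the logger $g_t(1\mid x)=t^{-\alpha}/2$ with $\alpha\ge0$, no uniformly normal procedure has $\widetilde s=o_P\big((\sum_{t\le T}t^{-\alpha})^{-1/2}\big)$ in the null model.

By part (a) and Corollary 1, a floor $t^{-\alpha}$ guarantees that the oracle width is attainable exactly when $\alpha<1/2$. At the boundary no universal constant factor suffices, and LADR pays $O(\log\log T)$ for logger (6). Part (c) is a standard two-point bound. It shows that the rate in Corollary 1(a) is optimal for $\alpha<1$, and that shrinking intervals cannot be guaranteed for $\alpha>1$.

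**Remark 4.** Theorem 1 of Bibaut et al., which takes consistent variance estimates as given, is stated for floors of order $t^{-1/2}$. Part (b) shows that this endpoint must be excluded. Their Lindeberg argument needs $t^{1/2}\inf g_t\to\infty$. Their result for CADR uses a larger floor and is unaffected.

## 5 Conclusions

Stabilizing weights do not have to be computed from the past. Computing them from thinned future rounds gives normal inference under any logging algorithm, and it keeps the oracle's precision over the full range of exploration exponents for which that can be guaranteed.

## 6 Societal Impact and Limitations

These results let an experimenter use flexible assignment algorithms without giving up end-of-study inference. They are asymptotic. The tuning sequences were chosen for the proofs and require very large $T$, and we have run no experiments. The estimator is randomized, so its seed should be fixed in advance. It requires bounded outcomes and stored policies. We do not claim semiparametric efficiency, nor that the margin in (5) or the factor $\log\log T$ is optimal.

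---

# Supplementary Material

We write $\langle U\rangle$ for the sum of the conditional variances of a martingale sum $U$, and use two standard results.

*Freedman's inequality* (Freedman, 1975). If the increments of $U$ are bounded in absolute value by $b$, then
$$\Pr(|U|\ge x,\ \langle U\rangle\le y)\le2\exp\{-x^2/(2y+2bx/3)\}.$$

*Martingale central limit theorem* (Hall and Heyde, 1980, Corollary 3.1, with a constant limit). If a martingale difference array satisfies the conditional Lindeberg condition and $\langle U\rangle\to1$ in probability, then $U$ converges in distribution to $\mathcal N(0,1)$.

## A Trimming Levels and the Pilot

Let $\tau_t(b)=P(r_t>b)$. A change of measure gives
$$P_t[D_t^b]-\Psi_0=-P\big[(g^*/g^{\rm ref})\mathbf 1\{r_t>b\}(\bar Q_0-\widehat Q_{t-1})\big].$$
Together with Assumption 1, this yields, for finite $b$,
$$|D_t^b|\le C(1+b),\qquad |P_t[D_t^b]-\Psi_0|\le C\tau_t(b),\qquad P_t[(D_t^b)^2]\le C\big(1+P[r_t\mathbf 1\{r_t\le b\}]\big).\tag{7}$$

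**Lemma 1 (Trimming levels).** Let $y_t=P[r_t\mathbf 1\{r_t\le u_t\}]$. W.h.p., for all $t\le n$:

(i) $\tau_t(u_t)\le2u_t/T$;

(ii) $u_t\le u$ for every integer $u\ge u_0$ with $\tau_t(u)\le u/(2T)$;

(iii) $y_t\le2\widehat\chi_t^2$ and $\widehat\chi_t^2\le9\chi_t^2$.

*Proof.* Let $\bar V$ be an average of $m$ i.i.d. $[0,1]$-valued variables with mean $\theta$, and let $\epsilon\ge24L/m$. By the multiplicative Chernoff bounds,
$$\theta\le2\max\{\bar V,\epsilon\}\quad\text{and}\quad\bar V\le\max\{2\theta,\epsilon\},$$
except with probability $e^{-m\epsilon/4}+e^{-m\epsilon/6}\le2T^{-4}$.

Condition on the first $n$ rounds. Apply these bounds with $\epsilon=u/T$ to $\widehat P(r_t>u)$ and to $\widehat P[(r_t/u)\mathbf 1\{r_t\le u\}]$. Take a union bound over $t\le n$ and $u\in\{u_0,\dots,T\}$.

The first family gives (i) and (ii), the latter being trivial for $u>T$. The second gives $y_t\le2\widehat\chi_t^2$ and
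$$\widehat\chi_t^2\le1+u_t^2/T+\max\{2y_t,u_t^2/T\}.$$
If $\chi_t<\infty$, then $\tau_t(u)\le\chi_t^2/u$, so (ii) gives $u_t\le\lceil\chi_t\sqrt{2T}\rceil\le2\chi_t\sqrt T$. Since $1\le\chi_t^2$ and $y_t\le\chi_t^2$, (iii) follows. ∎

**Lemma 2 (Pilot).** W.h.p., $\sqrt J\,|\check\Psi-\Psi_0|\le C\sqrt\omega$.

*Proof.* Add the last $m$ contexts to the data filtration at time zero. For $t\le n$, the conditional law of $O(t)$ is still $P_t$, and $u_t,\widehat\chi_t$ are now predictable. For each power of two $h\in[\omega,4T]$, let
$$U_h=\sum_{t\le n}\widehat\chi_t^{-2}\Big(D_t^{b_t(h)}(O(t))-P_t[D_t^{b_t(h)}]\Big).$$
By (7), its increments are at most $C\sqrt{h/\omega}$. On the event of Lemma 1, $\langle U_h\rangle\le CJ$. For a large enough constant $C'$, Freedman's inequality gives
$$\Pr\big(|U_h|\ge C'\sqrt{\omega h},\ \langle U_h\rangle\le Ch\big)\le2e^{-2\omega}=2L^{-2}.$$
There are at most $2L$ values of $h$, and $J\le\widehat h\le2J$. Hence $|U_{\widehat h}|\le C\sqrt{\omega J}$ w.h.p.

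For the bias, Markov's inequality and Lemma 1 give
$$\tau_t(b_t(h))\le\tau_t(u_t)+y_t\widehat\chi_t^{-2}\sqrt{\omega/h}\le2u_t/T+2\sqrt{\omega/h}.$$
Since $u_t\le\widehat\chi_t\sqrt T$, the Cauchy–Schwarz inequality gives
$$\sum_{t\le n}\widehat\chi_t^{-2}\tau_t(b_t(\widehat h))\le\frac2{\sqrt T}\sum_{t\le n}\widehat\chi_t^{-1}+2\sqrt{\omega J}\le4\sqrt{\omega J}.$$
By (7), $J|\check\Psi-\Psi_0|\le\omega|\Psi_0|+|U_{\widehat h}|+C\sqrt{\omega J}$. The claim follows because $\omega\le J$. ∎

## B Estimation of Conditional Variances from Later Rounds

### B.1 A coupling

We realize the experiment on a larger probability space. Draw, independently, the last $m$ contexts, the variables $B_t$, and an infinite *stack* of i.i.d. observations from $P$. Define the measure
$$\nu_t=u_t^{-1}\mathbf 1\{r_t\le u_t\}\,P=(r_t/u_t)\mathbf 1\{r_t\le u_t\}\,P_t\le P_t.$$
Generate each round $t\le n$ with fresh randomness, as follows.

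- If $B_t=0$, draw $O(t)$ from $P_t$.
- If $B_t=1$, take the next stack element $Z$ with probability $1/u_t$. If an element is taken and $r_t(Z)\le u_t$, set $O(t)=Z$ and accept it. In all other cases, draw $O(t)$ from the normalization of $P_t-\nu_t$ and reject it.

When $B_t=1$, the accepted part of the law is $\nu_t$ and the rejected part is $P_t-\nu_t$, exactly as in Section 3. Generate the last $m$ actions and outcomes afterwards. The data and the analyst's randomization then have the correct joint law.

A *miss* occurs when a stack element is taken but not accepted. From now on, $Z_1,Z_2,\dots$ denotes the stack and $k_t$ counts the elements taken. If there is no miss, this agrees with Section 3. By Lemma 3 below, the change therefore affects LADR only with vanishing probability.

Let $\mathcal G_t$ be generated by the last $m$ contexts and everything used in rounds $1,\dots,t$. Let $\mathcal H_t$ also contain the entire stack and all of $B_1,\dots,B_n$. The construction has two properties.

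**(G)** Given $\mathcal G_{t-1}$, the unused stack elements are i.i.d. with law $P$. Independently of them, one is taken in round $t$ with probability $p_t=1/(\omega u_t)$. This follows by induction, since the decision to take an element never depends on unused ones.

**(H)** Given $\mathcal H_{t-1}$, on the event $B_t=0$, the law of $O(t)$ is $P_t$.

Property (G) makes the variance estimates accurate. Property (H) lets us treat them as predictable.

**Lemma 3 (Supply of samples).** W.h.p. there is no miss, and
$$\sum_{t\le n:\,k_{t-1}=i}u_t^{-1}\le3\omega L\qquad\text{for all }i.\tag{8}$$

*Proof.* By (G), the conditional probability of a miss in round $t$ is $p_t\tau_t(u_t)$. This is at most $2/(\omega T)$ on the $\mathcal G_{t-1}$-measurable event $\{\tau_t(u_t)\le2u_t/T\}$. Summing over $t$ and using Lemma 1(i), the probability of any miss is at most $2/\omega+o(1)$.

Fix $i$. Since $(1-p)e^p\le1$, the process
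$$\prod_{s\le t:\,k_{s-1}=i}e^{p_s}\mathbf 1\{k_s=i\}$$
is a nonnegative $\mathcal G_t$-supermartingale starting at 1. Suppose that $\sum_{t:k_{t-1}=i}p_t>2L+1$. Then the process exceeds $T^2$ just before the last round in this sum. By Ville's maximal inequality, that has probability at most $T^{-2}$. A union bound over $i\le n$ gives (8). ∎

### B.2 Accuracy of the variance estimates

On the enlarged space, $\widehat v_t(j)$ is defined for all $0\le j\le N_t$ and is $\mathcal H_{t-1}$-measurable. Put
$$W_t(j)=\max\{\widehat v_t(j),c_t^{-2}\}^{-1/2},\qquad V_t(j)=\max\{jv_t/N_t,\,c_t^{-2}\},\qquad W_t^\circ=W_t(N_t).$$

**Lemma 4 (Relative accuracy).** W.h.p., for all $t\le n$ and $0\le j\le N_t$,
$$|\widehat v_t(j)-jv_t/N_t|\le CV_t(j)/\omega,\qquad |W_t(j)^2V_t(j)-1|\le C/\omega.$$

*Proof.* The case $j=0$ is immediate. We have $|f_t|\le C$ and $|F_t|\le Cu_t$. By (3), $P[r_te_t^2]\le v_t+C$, so $P[F_t^2]\le Cu_t(1+v_t)$.

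Condition on $\mathcal G_{t-1}$. By (G), Bernstein's inequality applies to $\mathbb P_{t,j}[F_t]$ and Hoeffding's inequality to $\mathbb P_{t,j}[f_t]$. Write $\varphi=j/N_t\le1$. Except with probability $CT^{-3}$,
$$|\widehat v_t(j)-\varphi v_t|\le C\Big(\sqrt{\varphi(1+v_t)\,u_tL/N_t}+u_tL/N_t\Big).$$
The tuning gives
$$\frac{u_tL}{N_t}\le\frac{u_t^2L}{\kappa T}=\frac{\eta^2L}{\kappa}\,c_t^{-2}=\omega^{-4}c_t^{-2}\le\omega^{-4}V_t(j).$$
Also $c_t\le\omega$ implies $\varphi(1+v_t)\le2\omega^2V_t(j)$. The first claim follows from a union bound over at most $T^2$ pairs $(t,j)$. The second follows because taking the maximum with $c_t^{-2}$ is 1-Lipschitz. ∎

### B.3 Running out of samples

The actual weights depend on $k_n$, which is not predictable even for $\mathcal H_t$. We show that this dependence is negligible. Let $\xi_t=D_t^{u_t}(O(t))-\psi_t$. For an integer $k\in[0,n]$, define
$$\mathcal E(k)=\{t\in\mathcal I:0\le k-k_{t-1}<N_t\}.$$
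For $t\in\mathcal I$, we have $W_t=W_t(k_n-k_{t-1})$ if $t\in\mathcal E(k_n)$, and $W_t=W_t^\circ$ otherwise.

**Lemma 5 (Incomplete samples).** W.h.p.,
$$\frac1T\sum_{t\in\mathcal E(k_n)}\big(W_t^2+(W_t^\circ)^2\big)v_t\le\frac C{\omega L},\qquad \Big|\frac1{\sqrt T}\sum_{t\in\mathcal I}(W_t-W_t^\circ)\xi_t\Big|\le\omega^{-1/4}.$$

*Proof.* We first show that, for $0\le j<N_t$,
$$\frac{v_t}{V_t(j)}\le\frac{C\kappa T}{u_t(j+1)}.\tag{9}$$
If $j\ge1$, then $N_t\ge2$, so $N_t\le2\kappa T/u_t$, and the left side is at most $N_t/j$. If $j=0$, then (7) gives $v_t\le Cu_t$, so the left side is $c_t^2v_t\le C\eta^2T/u_t$. Since $\eta^2\le\kappa$, this proves (9).

Work on the events of Lemmas 3 and 4, and note that $V_t(N_t)\ge V_t(j)$. Group the rounds by the value $i$ of $k_{t-1}$. By (8) and (9), simultaneously for all $k$,
$$\frac1T\sum_{t\in\mathcal E(k)}\big(W_t(k-k_{t-1})^2+(W_t^\circ)^2\big)v_t\le C\kappa\sum_{i=0}^k\frac{3\omega L}{k-i+1}\le\frac C{\omega L}.\tag{10}$$
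Taking $k=k_n$ gives the first claim.

For each deterministic $k$, let
$$R(k)=\frac1{\sqrt T}\sum_{t\in\mathcal E(k)}\big(W_t(k-k_{t-1})-W_t^\circ\big)\xi_t.$$
The coefficient of $\xi_t$, including membership in $\mathcal E(k)$, is $\mathcal H_{t-1}$-measurable. By (H), $R(k)$ is a martingale sum. Its increments are always at most $Cc_tu_t/\sqrt T=C\eta$, and (10) bounds $\langle R(k)\rangle$.

Freedman's inequality and a union bound over $k$ give, for a constant $c>0$,
$$\Pr\Big(\max_k|R(k)|>\omega^{-1/4}\Big)\le2(T+1)e^{-c\sqrt\omega L}+o(1)\to0.$$
The sum in the second claim is $R(k_n)$. ∎

## C Proofs of the Guarantees for LADR

### C.1 Proof of Theorem 1

It suffices to prove convergence in distribution along an arbitrary sequence of instances, because $\Phi$ is continuous. Let
$$U=\frac1{\sqrt T}\sum_{t\in\mathcal I}W_t^\circ\xi_t,\qquad S=\frac1T\sum_{t\in\mathcal I}(W_t^\circ)^2v_t.$$
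By (H), $U$ is an $\mathcal H_t$-martingale sum with $\langle U\rangle=S$. Its increments are at most $C\eta$. By Lemma 4, $S\le1+C/\omega$ w.h.p.

**Reduction to a martingale.** By (1) and (2),
$$\frac{\widehat\Psi-\Psi_0}{\widehat s}=\frac1{\sqrt T}\sum_{t\in\mathcal I}W_t\xi_t+\frac1{\sqrt T}\sum_{t\in\mathcal I}W_t(\psi_t-\Psi_0)+\frac{\sqrt J}\omega(\check\Psi-\Psi_0)+\sqrt{1-\widehat S}\,\zeta.$$
The first term is $U+o_P(1)$ by Lemma 5. By (7) and Lemma 1(i), the second is w.h.p. at most $CT^{-1/2}\sum_tc_tu_t/T\le C\eta$ in absolute value. The third is $O_P(\omega^{-1/2})$ by Lemma 2.

For the fourth term, Lemma 4 gives $|W_t^2\widehat v_t-(W_t^\circ)^2v_t|\le C/\omega$ on $\mathcal I\setminus\mathcal E(k_n)$. It gives $W_t^2\widehat v_t\le W_t^2v_t+C/\omega$ on $\mathcal E(k_n)$. With Lemma 5, these imply $\widehat S-S=o_P(1)$. Therefore
$$\frac{\widehat\Psi-\Psi_0}{\widehat s}=U+\sqrt{(1-S)_+}\,\zeta+o_P(1).\tag{11}$$

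**The central limit theorem.** Write $\zeta=T^{-1/2}\sum_{i\le T}\zeta_i$ with independent standard normal $\zeta_i$. Append the increments $\sqrt{(1-S)_+/T}\,\zeta_i$ to those of $U$. Since $S$ is $\mathcal H_n$-measurable, this gives a martingale difference array. Its conditional variances sum to $\max\{S,1\}$, which tends to 1 in probability.

The original increments are bounded by $C\eta\to0$, and the new ones are conditionally Gaussian with variance at most $1/T$. So the conditional Lindeberg condition holds, and (11) converges to $\mathcal N(0,1)$. ∎

### C.2 Proof of Theorem 2

By (1), $\widehat s\le\omega/\sqrt J$. By Lemma 1(iii), $J\ge\frac19\sum_{t\le n}\chi_t^{-2}$ w.h.p. ∎

### C.3 Proof of Theorem 3

Let $\mathcal R$ be the set of regular rounds, and let $d_t=\lambda\sigma_t\sqrt T$. Work on the events of Lemmas 1 and 4. Every $o(1)$ below is uniform in $t$.

**Weights of regular rounds.** Let $t\in\mathcal R$ with $t\le n$, and put $u=\max\{u_0,\lceil2d_t\rceil\}$. By (5),
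$$\tau_t(u)\le\lambda^2\sigma_t^2/u=d_t^2/(Tu)\le u/(4T).$$
Lemma 1(ii) gives $u_t\le u$, so
$$\frac1{c_t\sigma_t}=\frac{u_t}{\eta\sigma_t\sqrt T}\le\max\Big\{\frac2{\omega\underline\sigma},\frac{3\lambda}\eta\Big\}=o(1).\tag{12}$$
Split $\{r_t>u_t\}$ at $d_t$. By (5), Lemma 1(i) and (12),
$$P_t[(D_t-D_t^{u_t})^2]\le C\,P[r_t\mathbf 1\{r_t>u_t\}]\le C\big(2d_tu_t/T+\lambda^2\sigma_t^2\big)=o(\sigma_t^2).\tag{13}$$
Hence $v_t=(1+o(1))\sigma_t^2$, and $V_t(N_t)=v_t$ by (12). Since $V_t(j)\le V_t(N_t)$, Lemma 4 gives, for $t\in\mathcal R\cap\mathcal I$,
$$W_t^\circ\sigma_t=1+o(1),\qquad W_t\sigma_t\ge1-o(1).\tag{14}$$

**Width.** By (1) and (14), it suffices to show that the rounds outside $\mathcal R\cap\mathcal I$ carry an $o_P(1)$ share of $\sum_{t\le T}\sigma_t^{-1}$. For irregular rounds this is assumed. The rounds with $B_t=1$ have expected share at most $1/\omega$, because the $B_t$ are independent of the data.

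The last $m$ rounds contribute at most $m/\underline\sigma=O(\omega^4L^3\sqrt T)$. A regular round has
$$\sigma_t^2\le C\chi_t^2\le C(d_t+\lambda^2\sigma_t^2),$$
so $\sigma_t\le C\lambda\sqrt T$. W.h.p. at least $T/2$ rounds are regular, so the full sum is at least $L^4\sqrt T/C$. The share of the last $m$ rounds thus vanishes too.

**Equivalence.** We have $|\mathcal R\cap\mathcal I|/T\to1$ in probability. Together with (14) and $S\le1+C/\omega$, this gives $S\to1$, and hence $\widehat S\to1$. By (11), the studentized error of LADR is $U+o_P(1)$.

The studentized error of the oracle is $T^{-1/2}\sum_{t\le T}(D_t(O(t))-\Psi_0)/\sigma_t$. The part with $t\notin\mathcal I$ has second moment $E[T-|\mathcal I|]/T\to0$. By (H), the remaining part differs from $U$ by a square-integrable martingale sum, whose conditional variances add up to
$$\frac1T\sum_{t\in\mathcal I}\operatorname{Var}_{P_t}\big(W_t^\circ D_t^{u_t}-D_t/\sigma_t\big).$$
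By (13) and (14), each regular summand is $o(1)$. Each of the $o_P(T)$ other summands is at most $2(W_t^\circ)^2v_t+2\le6$. The total is $o_P(1)$, so the difference is $o_P(1)$ by Lenglart's inequality. ∎

### C.4 Proof of Corollary 1

(a) Here $r_t\le t^\alpha/c$. Lemma 1(ii) gives $u_t\le\max\{u_0,\lceil T^\alpha/c\rceil\}$. For $\alpha<1$, this yields
$$c_t^{-1}=O(1+T^{\alpha-1/2}/\eta)=O(T^{\alpha/2}).$$
By (7), $v_t=O(T^\alpha)$. Lemma 4 therefore bounds every $W_t$ below by a constant times $T^{-\alpha/2}$. Since $|\mathcal I|\ge T/2$ w.h.p., (1) gives the rate. For $\alpha=1$, use Theorem 2 with $\chi_t^{-2}\ge c/t$.

(b) We have $r_t/\sigma_t=O(T^{(\alpha-\gamma/2)_+})=o(\lambda\sqrt T)$, uniformly in $t\le T$. So every round is regular for large $T$, and Assumption 2 holds. ∎

## D Proof of the Lower Bounds

For logger (6) in the null model,
$$\sigma_t^2=\int_0^1\frac{dx}{g_t(1\mid x)}=3-2\delta t^{-1/2}\in[2,3].$$
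In particular, $s^{\rm or}\le\sqrt{3/T}$.

**Part (a).** Let $\Delta=\delta/\sqrt T$. Form an alternative by setting $Y=1$ whenever $a=1$ and $x\le\Delta$, so that its target value is $\Delta$. The two experiments can be coupled to agree unless such a pair $(x,a)$ is observed. Their total variation distance is therefore at most $\sum_{t\le T}\Delta\delta t^{-1/2}\le2\delta^2$.

Suppose that a uniformly normal procedure has $\widetilde s\le Ks^{\rm or}$ w.h.p. in the null model. There, the event $\widetilde\Psi/\widetilde s\le\delta/(\sqrt3K)$ implies $\widetilde\Psi\le\Delta$ w.h.p. Under the alternative, $\Pr(\widetilde\Psi\le\Delta)\to1/2$. Hence
$$\Phi\big(\delta/(\sqrt3K)\big)-\tfrac12\le2\delta^2.$$
The left side is of order $\delta$ as $\delta\to0$, so this fails for small $\delta$.

**Part (b).** The summands $D_t(O(t))/(\sigma_t\sqrt T)$ are independent and centered, and each has variance $1/T$. By Feller's converse to the central limit theorem, convergence to $\mathcal N(0,1)$ would imply Lindeberg's condition.

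For $t>T/2$, the event $\{A(t)=1,\ X(t)\le\delta t^{-1/2}\}$ has probability $\delta^2/t$. On it, the squared summand equals $t/(\delta^2\sigma_t^2T)\ge2/3$. So each such round contributes at least $1/(3T)$ to the Lindeberg sum at threshold $1/2$. That sum is at least $1/6$, and the condition fails.

**Part (c).** Let $N=\sum_{t\le T}t^{-\alpha}$. Take the alternative in which action 1 has mean outcome $\theta=1/(4\sqrt N)$ at every context. Each observation of action 1 contributes at most $\theta^2$ to the Kullback–Leibler divergence from the null model. The total is thus at most $\theta^2N/2=1/32$, and Pinsker's inequality bounds the total variation distance by $1/8$.

If $\widetilde s=o_P(N^{-1/2})$ in the null model, then $\Pr(\widetilde\Psi\le\theta)\to1$ there. Under the alternative, uniform normality makes this probability tend to $1/2$. The gap exceeds $1/8$, which is a contradiction. ∎
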